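# APPROXIMATE SOLVABILITY OF SEMILINEAR VECTOR VARIATIONAL INEQUALITIES AND BILINEAR GAMES

Claude

*Autonomous unpublished manuscript*

Let $X$ be a real Banach space, $Y$ a finite-dimensional space with a cone having nonempty interior, and $T\colon X\to L(X,Y)$ the sum of a bounded linear and a completely continuous map. We show that the vector variational inequalities for all translates of $T$ have approximate solutions on all weakly compact convex sets if and only if some scalarisation of $T$ is a gradient or has an essentially monotone linear part. For variable cones and any Banach space $Y$, the corresponding property of a constant operator characterises complete continuity. We also determine the pairs of bilinear payoffs that always admit approximate Nash equilibria on weakly compact convex sets. This yields a two-person game on the unit square, with bounded, separately continuous payoffs, which has no mixed $\varepsilon$-equilibrium for small $\varepsilon$.

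## 1. Introduction

Consider real Banach spaces $X$ and $Y$, a nonempty convex set $K\subseteq X$, and a map $T$ from $K$ to the space $L(X,Y)$ of bounded linear operators. Suppose that cones $C(x)\subseteq Y$, $x\in K$, are given, together with a vector $e$ interior to each of them. For $\varepsilon\geqslant0$, a point $x\in K$ is an *$\varepsilon$-solution* of the vector variational inequality problem (VVIP) if

$$T(x)(y-x)+\varepsilon e\notin-\operatorname{int}C(x),\quad\text{for all }y\in K.\tag{1}$$

For $\varepsilon=0$ the vector $e$ is not needed, and we speak of a *solution*. The problem is *approximately solvable* if it has an $\varepsilon$-solution for every $\varepsilon>0$.

The VVIP goes back to Giannessi [**9**], and existence theorems in infinite dimensions were stated in [**3, 4, 12**]. Daniilidis and Hadjisavvas [**5**] found that the proofs relied on the weak compactness of a set that need not be weakly closed. They recovered existence in two ways. For variable cones they assumed that the values of $T$ are completely continuous operators. For a constant cone $C$ and monotone $T$ they passed to a scalar operator $f\circ T$, with $f$ in the dual cone. Scalar problems, in turn, have two classical sources of solutions. Monotonicity, in the generalised form of Brézis [**2**], gives exact solutions. If the operator is a gradient, Ekeland's principle [**6**] gives approximate ones without any monotonicity. One may ask whether these are merely the known methods, and whether much less would do if approximate solutions are accepted.

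We prove that for semilinear operators, a constant cone and finite-dimensional $Y$, nothing less will do. If no scalarisation $f\circ T$ is a gradient or has an essentially monotone linear part, then some translate of $T$ fails to be approximately solvable on some weakly compact convex set (Theorem 1). To our knowledge this is new even for a bounded linear operator on a Hilbert space. In that case, approximate solvability for all such sets and all right-hand sides holds exactly when the operator is *self-adjoint, or monotone plus compact*. For variable cones, we show that the complete continuity assumed in [**5**] is necessary even for the approximate solvability of all problems with a given constant operator (Theorem 2).

Theorem 3 is the analogue for two-person games with bilinear payoffs. Recall that a game on the unit square has a mixed equilibrium if its payoffs are continuous [**10**]. For a zero-sum game, bounded and separately continuous payoffs suffice, by the minimax theorem [**17**]. We show that without the zero-sum assumption they do not even guarantee approximate equilibria (Corollary 1).

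The closest negative results known to us are the following. Frasca and Villani [**8**] gave an affine variational inequality on a Hilbert ball with no exact solution. Lin and Sternfeld [**13**] constructed Lipschitz self-maps without approximate fixed points on every noncompact bounded closed convex set. In those results the operator is built for the purpose, whereas here it is prescribed up to a constant. The game of Sion and Wolfe [**18**] has no approximate equilibria, but it is not separately continuous. The Bayesian game without approximate equilibria of Simon and Tomkowicz [**16**] has three players.

Our proofs borrow three ideas. Lemma 1 arranges a vector field in layers around a path, as in Hirsch, Papadimitriou and Vavasis [**11**]. Lemma 2 uses rapidly traversed loops, as in Nash [**15**]. Lemma 3 uses the familiar lifting of a set to a paraboloid. The main point is that a field without approximate zeros can be chosen of the form $\nabla\varphi+g\nabla h$, and that any operator which is not a gradient can imitate the term $g\nabla h$.

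We turn to the terminology. A *cone* is a convex set $C\neq Y$ that is closed under multiplication by nonnegative scalars. All our cones have nonempty interior. The dual cone $C^*$ consists of the $f\in Y^*$ that are nonnegative on $C$. Its nonzero elements are positive on $\operatorname{int}C$. Let $W\subseteq Y$ be nonempty, convex and closed under multiplication by nonnegative scalars. The separation theorem gives

$$W\cap(-\operatorname{int}C)=\emptyset\ \Rightarrow\ \text{some }f\in C^*\setminus\{0\}\text{ is nonnegative on }W.\tag{2}$$

A family of cones $C(x)$, $x\in K$, is *admissible* if the graph of $D(x)=Y\setminus(-\operatorname{int}C(x))$ is sequentially closed for the weak topology of $X$ and the norm topology of $Y$. This is the condition used in [**5**].

A map $N$ between Banach spaces, linear or not, is *completely continuous* if $N(x_n)\to N(x)$ in norm whenever $x_n\to x$ weakly. We call $T\colon X\to L(X,Y)$ *semilinear* if

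$$T(x)=a(x,\cdot)+N(x),\tag{3}$$

where $a\colon X\times X\to Y$ is bounded and bilinear and $N\colon X\to L(X,Y)$ is completely continuous. A continuous map $X\to X^*$ is a *gradient* if it is the derivative of a real function. A bounded real bilinear form $b$ on $X$ is *essentially monotone* if

$$\liminf b(x_n,x_n)\geqslant0\quad\text{for every weakly null sequence }(x_n).$$

For linear operators this is the sequential form of pseudomonotonicity in the sense of Brézis. It differs from the order-theoretic pseudomonotonicity of [**5, 12**].

Finally, let $Z$ be another Banach space and let $b_1,b_2$ be bounded bilinear forms on $X\times Z$. In a *$(b_1,b_2)$-game*, two players choose $x\in K_1$ and $z\in K_2$ and receive $b_1(x,z)+l_1(x)$ and $b_2(x,z)+l_2(z)$ respectively. Here $l_1\in X^*$, $l_2\in Z^*$, and $K_1\subseteq X$, $K_2\subseteq Z$ are weakly compact and convex. An *$\varepsilon$-equilibrium* is a pair of choices at which neither player can gain more than $\varepsilon$ by deviating alone. A bounded bilinear form $b$ on $X\times Z$ is *weakly sequentially continuous* if $b(x_n,z_n)\to0$ for all weakly null $(x_n)$ and $(z_n)$. Constraint sets and strategy sets are always assumed nonempty.

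## 2. The main results

We regard $\ell_1$ as a subset of $\ell_2$. For sequences, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\ell_2$. A map from $\ell_2$ to a finite-dimensional space is called *regular* if it is of class $C^2$ and is bounded on bounded sets, together with its first two derivatives. In Lemmas 2, 3 and 4, $Y$ is finite-dimensional and $C$ is a fixed cone in $Y$.

All three theorems rest on the following construction.

**Lemma 1.** *There exist regular real functions $\varphi,g,h$ with $0\leqslant g\leqslant1$, a closed ball $M$ of $\ell_1$ and a map $q\colon M\to M$ such that the field $\theta=\nabla\varphi+g\nabla h$ satisfies*

$$\langle\theta(p),q(p)-p\rangle\leqslant-1,\quad\text{for all }p\in M.\tag{4}$$

**Proof:** In this proof the coordinates are indexed by $\mathbf Z$. For $s\in\mathbf R$, let $u(s)$ be the unit vector of $\ell_2$ in the direction of $(\exp(-(s-n)^2))_{n\in\mathbf Z}$. The map $u\colon\mathbf R\to\ell_1$ is smooth, and $u(s+1)$ is the shift of $u(s)$. Hence $u$ and each of its derivatives are bounded in $\ell_1$. Since $u_1(s)/u_0(s)=\exp(2s-1)$, the map $u$ is injective and $u'$ never vanishes. Also, $\langle u(s),u(t)\rangle$ is positive and tends to $0$ as $|s-t|\to\infty$. By shift invariance and compactness, $\inf\|u'\|>0$, and for every $\delta>0$,

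$$\varrho_\delta:=\sup\{\langle u(s),u(t)\rangle:|s-t|\geqslant\delta\}<1.$$

Set $\gamma(s)=(\tanh s)\,u(s)$. Then $\gamma(0)=0$, $\|\gamma(s)\|=|\tanh s|$, and $\langle\gamma(s),\gamma'(s)\rangle$ has the sign of $s$. Because $u\perp u'$, there are positive constants with $c_0\leqslant\|\gamma'\|\leqslant c_1$ and $\|\gamma''\|\leqslant c_2$. For $|s-t|\geqslant\delta$ we have

$$\|\gamma(s)-\gamma(t)\|^2\geqslant(1-\varrho_\delta)(\tanh^2s+\tanh^2t)\geqslant(1-\varrho_\delta)\tanh^2(\delta/2).$$

We may therefore fix $\delta>0$, and then $r>0$, so that $(2r+c_1\delta)c_2\leqslant c_0^2/2$ and $\|\gamma(s)-\gamma(t)\|\geqslant4r$ whenever $|s-t|\geqslant\delta$.

Let $d(p)$ be the distance from $p\in\ell_2$ to the curve $\gamma$, and let $U=\{p:d(p)<2r\}$. Given $p\in U$, choose $s_0$ with $\|p-\gamma(s_0)\|<2r$. For $|s-s_0|\geqslant\delta$ we have $\|p-\gamma(s)\|>2r$. For $|s-s_0|\leqslant\delta$ we have $|\langle p-\gamma(s),\gamma''(s)\rangle|\leqslant c_0^2/2$, so the second derivative of $\frac12\|p-\gamma(s)\|^2$ is at least $c_0^2/2$. Thus $p$ has a unique nearest point $\gamma(s(p))$ on the curve, and $s$ is smooth on $U$ by the implicit function theorem. Evaluating $\gamma$ and its derivatives at $s(p)$, we have

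$$p-\gamma\perp\gamma',\qquad\nabla(d^2)=2(p-\gamma),\qquad\nabla s=\frac{\gamma'}{\|\gamma'\|^2-\langle p-\gamma,\gamma''\rangle}.\tag{5}$$

In particular, $\langle\nabla s,\gamma'\rangle\geqslant1/2$ and $\|\nabla s\|\leqslant2/c_0$. The first two derivatives of $s$ and of $d^2$ are bounded on $U$.

Choose smooth nonnegative functions $\rho_1,\rho_2,k$ on $[0,\infty)$, all vanishing on $[r,\infty)$, such that:

(i) $\rho_1^2=2(c_1+1)$ on $[0,r/4]$, and $\rho_1=0$ on $[r/2,\infty)$;

(ii) $\rho_2=0$ on $[0,r/2]$;

(iii) $k=0$ near $0$, $k\geqslant8/r$ on $[r/4,3r/4]$, and $k=\rho_2^2$ on $[3r/4,\infty)$.

Below, these functions are evaluated at $d(p)$. Define $\theta(p)=p$ outside $U$, and on $U$ put

$$\theta(p)=p+k\,(p-\gamma)+m\nabla s,\qquad m=\rho_2^2\tanh s-\rho_1^2.$$

We claim that $\inf\|\theta\|>0$. Note that $\|p\|\geqslant d(p)$, because $\gamma(0)=0$. This settles the case $d\geqslant r$. On $U$, relation (5) gives

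$$\langle\theta,\gamma'\rangle=\langle\gamma,\gamma'\rangle+m\langle\nabla s,\gamma'\rangle,\qquad\langle\theta,p-\gamma\rangle\geqslant kd^2-d.\tag{6}$$

If $d\leqslant r/4$, then $\langle\theta,\gamma'\rangle\leqslant-1$, so $\|\theta\|\geqslant1/c_1$. If $r/4\leqslant d\leqslant3r/4$, then $\langle\theta,p-\gamma\rangle\geqslant d$, so $\|\theta\|\geqslant1$. If $3r/4\leqslant d<r$, then $m=k\tanh s$, and the two terms in the first formula of (6) cannot have opposite signs. Consequently $\|k\gamma\|=|m|\leqslant2c_1\|\theta\|$. From $(1+k)p=\theta+k\gamma-m\nabla s$ we then obtain

$$3r/4\leqslant\|p\|\leqslant\bigl(1+2c_1(1+2/c_0)\bigr)\|\theta\|.$$

This proves the claim.

Put $q(p)=p-\theta(p)/(1+k)$. This vector equals $(k\gamma-m\nabla s)/(1+k)$ on $U$ and $0$ elsewhere. Hence all values of $q$ lie in a closed ball $M$ of $\ell_1$. Moreover $\langle\theta(p),q(p)-p\rangle=-\|\theta(p)\|^2/(1+k)$ is bounded above by a negative constant.

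It remains to represent $\theta$. Let $\Theta(s)=\log\cosh s$, and define

$$g=\rho_1\cos s+\rho_2\cos\Theta(s),\qquad h=-\rho_1\sin s+\rho_2\sin\Theta(s)$$

on $U$, with $g=h=0$ elsewhere. These functions are regular and bounded. At each point one of $\rho_1,\rho_2$ vanishes together with its derivative, so $g\nabla h-h\nabla g=m\nabla s$. Therefore $\theta=\nabla\varphi+2g\nabla h$, where $\varphi$ is the regular function

$$\varphi(p)=\tfrac12\|p\|^2-\int_{d(p)}^\infty tk(t)\,dt-g(p)h(p).$$

We may add a constant to $g$ if we subtract a multiple of $h$ from $\varphi$, and we may move a constant factor from $g$ to $h$. This gives the form $\nabla\varphi+g\nabla h$ with $0\leqslant g\leqslant1$. Multiplying $\varphi$ and $h$ by a large constant yields (4). ∎

We keep $\varphi,g,h,\theta,M$ and $q$ fixed from now on.

**Lemma 2.** *Let $T\colon X\to L(X,Y)$ be norm continuous, and suppose that $f\circ T$ is not a gradient for any $f\in C^*\setminus\{0\}$. Then there exist $w\in\operatorname{int}C$, a finite-dimensional subspace $E$ of $X$, and regular maps $F\colon\ell_2\to Y$ and $\xi\colon\ell_2\to E$ such that for every $p\in M$ the vector $v=q(p)-p$ satisfies*

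$$F'(p)v+T(\xi(p))\,\xi'(p)v\in-w-C.\tag{7}$$

**Proof:** For a closed polygonal path $\lambda$ in $X$ based at $0$, let $I(\lambda)=\int T(\lambda(t))\lambda'(t)\,dt$. Let $W$ be the linear span of these vectors. If $f\in Y^*$ vanishes on $W$, then the triangles with a vertex at $0$ show that $f\circ T$ is the derivative of $x\mapsto\int_0^1f(T(tx)x)\,dt$. By (2) and the hypothesis, $W$ therefore meets $\operatorname{int}C$. Since $\operatorname{int}C$ is open, it contains a rational combination of the vectors $I(\lambda)$, and hence also an integer combination. By concatenating and reversing paths, we obtain a single path $\lambda$ with $w:=I(\lambda)\in\operatorname{int}C$. Let $E$ be its linear span. We parametrise $\lambda$ as a smooth map $\mathbf R\to E$ of period $1$ that vanishes near the integers.

Let $\chi\colon\mathbf R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. For a positive integer $n$, define

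$$\Lambda(\sigma,t)=\chi(n\sigma-j)\,\lambda(t),\qquad j\leqslant t\leqslant j+1,\quad j=0,\dots,n-1,$$

and extend $\Lambda$ with period $n$ in $t$. This map is smooth on $\mathbf R^2$. The continuous function $Q=T(\Lambda)\,\partial_t\Lambda$ has, over a period in $t$, the mean value

$$Q_0(\sigma)=\frac1n\sum_{j=0}^{n-1}I\bigl(\chi(n\sigma-j)\lambda\bigr).$$

For $\sigma\in[0,1]$, the first $\lfloor n\sigma\rfloor$ terms of the sum equal $w$, and at most one other term is nonzero. Since $I(\rho\lambda)$ is bounded for $0\leqslant\rho\leqslant1$, it follows that $Q_0(\sigma)\to\sigma w$ uniformly on $[0,1]$ as $n\to\infty$.

The function $\int_0^t(Q(\sigma,t')-Q_0(\sigma))\,dt'$ is continuous, is periodic in $t$, and has the continuous $t$-derivative $Q-Q_0$. Given $\eta>0$, we take $n$ large and mollify this function. The result is a smooth map $\Psi\colon\mathbf R^2\to Y$, periodic in $t$, with

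$$\|Q-\partial_t\Psi-\sigma w\|\leqslant\eta\quad\text{on }[0,1]\times\mathbf R.$$

For $\omega\geqslant2$, define the regular maps

$$\xi=\Lambda(g,\omega h),\qquad F=\omega\varphi\,w-\Psi(g,\omega h).$$

By the chain rule, the left side of (7) equals $\omega(\langle\theta(p),v\rangle w+\beta)$, where

$$\beta=\langle\nabla h,v\rangle\,(Q-\partial_t\Psi-gw)+\omega^{-1}\langle\nabla g,v\rangle\,\bigl(T(\Lambda)\partial_\sigma\Lambda-\partial_\sigma\Psi\bigr).$$

Here the functions of $(\sigma,t)$ are evaluated at $(g(p),\omega h(p))$. The two scalar products are bounded for $p\in M$, and the last factor is bounded on $[0,1]\times\mathbf R$ by periodicity. Taking first $\eta$ small and then $\omega$ large, we ensure that $w/2-\beta\in C$ for all $p\in M$. By (4), the left side of (7) then belongs to $-\omega w/2-C\subseteq-w-C$. ∎

We shall use the following notation twice. For a convex combination $p=\sum\mu_ip^i$ of points of $M$ and a regular map $G$, write

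$$V=\sum\mu_i\|p^i-p\|^2,\qquad\overline G=\sum\mu_iG(p^i).$$

Then $\sum\mu_i\|p^i\|^2=\|p\|^2+V$. If $p+v\in M$ and $0\leqslant\tau\leqslant1$, Taylor's formula at $p$ gives

$$\overline G=G(p)+O(V),\qquad G(p+\tau v)-\overline G=\tau G'(p)v+O(V+\tau^2),\tag{8}$$

with constants depending only on $G$ and $M$.

**Lemma 3.** *Let $T$ and $E$ be as in Lemma 2, and let $c\in\operatorname{int}C$. For $z=(p,t,\zeta)$ and $z'=(p',t',\zeta')$ in $\ell_1\times Y\times E$, put*

$$\Omega(z,z')=-\langle p,p'\rangle c+t'+T(\zeta)\zeta'.$$

*Then there exist $w_0\in\operatorname{int}C$ and a nonempty bounded convex set $K_0\subseteq\ell_1\times Y\times E$ such that for each $z\in K_0$ some $y\in K_0$ satisfies $\Omega(z,y-z)\in-w_0-C$.*

**Proof:** For a number $R>0$ to be chosen, let $K_0$ be the convex hull of the points

$$\Phi(p)=\bigl(Rp,\ \tfrac12R^2\|p\|^2c+F(p),\ \xi(p)\bigr),\qquad p\in M.$$

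Given $z=\sum\mu_i\Phi(p^i)$, put $p=\sum\mu_ip^i$, $v=q(p)-p$ and $y=\Phi(p+\tau v)$, where $0<\tau\leqslant1$. The terms containing $\langle p,v\rangle$ cancel, and we find

$$\Omega(z,y-z)=\tfrac12R^2(\tau^2\|v\|^2-V)c+F(p+\tau v)-\overline F+T(\overline\xi)\bigl(\xi(p+\tau v)-\overline\xi\bigr).$$

Fix $\eta>0$ such that $C$ contains the closed ball of radius $2\eta$ about $w/2$. The map $T$ is bounded and uniformly continuous on the closed convex hull of $\xi(M)$, which is compact. Hence (8) gives

$$\bigl\|\bigl(T(\overline\xi)-T(\xi(p))\bigr)\xi'(p)v\bigr\|\leqslant\eta+O(V).$$

Using (8) again, we may write

$$\Omega(z,y-z)=\tau\bigl(F'(p)v+T(\xi(p))\xi'(p)v\bigr)-\tfrac12R^2Vc+\beta_1+\beta_2,$$

where $\|\beta_1\|\leqslant LV$ and $\|\beta_2\|\leqslant\eta\tau+L(1+R^2)\tau^2$. The constant $L$ does not depend on $R$, $\tau$ or $z$.

Choose $R$ so that $C$ contains the closed ball of radius $L$ about $R^2c/2$. Then choose $\tau$ with $L(1+R^2)\tau\leqslant\eta$. We obtain $\beta_1-\frac12R^2Vc\in-C$ and $\beta_2-\tau w/2\in-C$. In view of (7), the assertion holds with $w_0=\tau w/2$. ∎

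**Lemma 4.** *Let $a\colon X\times X\to Y$ be bounded and bilinear, and suppose that $f\circ a$ is not essentially monotone for any $f\in C^*\setminus\{0\}$. Then there exist $c\in\operatorname{int}C$ and weakly compact linear operators $U_k\colon\ell_1\to X$ such that, for all bounded sequences $(p_k)$ and $(p'_k)$ in $\ell_1$,*

$$U_kp_k\to0\text{ weakly},\qquad a(U_kp_k,U_kp'_k)+\langle p_k,p'_k\rangle c\to0.\tag{9}$$

**Proof:** Let $W$ be the set of all limits $\lim a(x_n,x_n)$ with $(x_n)$ weakly null. It is closed under multiplication by nonnegative scalars. It is also closed under addition. Indeed, given two such sequences $(x_n)$ and $(y_n)$, we can replace the second by a subsequence for which $a(x_n,y_n)\to0$ and $a(y_n,x_n)\to0$, because $Y$ is finite-dimensional. We then use $(x_n+y_n)$.

If $f$ is nonnegative on $W$, then $f\circ a$ is essentially monotone, since bounded sequences in $Y$ have convergent subsequences. So (2) provides a weakly null sequence with $a(x_n,x_n)\to-c$, where $c\in\operatorname{int}C$. After passing to a subsequence, $\|a(x_n,x_j)\|\leqslant1/\max\{n,j\}$ for $n\neq j$.

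Put $U_kp=\sum_{n\geqslant1}p(n)x_{k+n}$. Since $(x_n)$ is weakly null, $U_k$ is weak\*-to-weak continuous on $\ell_1=c_0^*$, and hence weakly compact. Both assertions of (9) follow by estimating the sums term by term. ∎

**Theorem 1.** *Let $X$ be a Banach space, let $C$ be a cone with nonempty interior in a finite-dimensional space $Y$, and let $T$ be semilinear, as in (3). The following are equivalent:*

**(α)** *For every $A\in L(X,Y)$ and every weakly compact convex $K\subseteq X$, the VVIP for $T+A$ on $K$, with the constant cone $C$, is approximately solvable.*

**(β)** *There exists $f\in C^*\setminus\{0\}$ such that $f\circ T$ is a gradient or $f\circ a$ is essentially monotone.*

*If some such $f\circ a$ is essentially monotone, the problems in (α) have exact solutions.*

**Proof:** (β) ⇒ (α). This direction is classical. Normalise $f(e)=1$ and put $\psi(x,y)=f((T(x)+A)(y-x))$. A point $x\in K$ with $\psi(x,y)\geqslant-\varepsilon$ for all $y\in K$ is an $\varepsilon$-solution.

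Suppose that $f\circ T$ is a gradient. Then $f\circ(T+A)$ is the derivative of a function $P$. The set $N(K)$ is norm compact, so $P$ is Lipschitz and bounded on $K$. For any $\eta>0$, Ekeland's principle [**6**] gives $x\in K$ with $P(y)\geqslant P(x)-\eta\|y-x\|$ for all $y\in K$. Differentiating along segments, we get $\psi(x,y)\geqslant-\eta\operatorname{diam}K$.

Suppose that $f\circ a$ is essentially monotone. Then each $\psi(\cdot,y)$ is weakly sequentially upper semicontinuous. By the Eberlein–Šmulian theorem, the sets $G(y)=\{x\in K:\psi(x,y)\geqslant0\}$ are weakly compact. If $x=\sum\mu_iy_i$ is a convex combination of points of $K$, then $\sum\mu_i\psi(x,y_i)=0$, so $x\in\bigcup G(y_i)$. By Fan's lemma [**7**], compact sets with this covering property have a common point. Such a point is a solution.

(α) ⇒ (β). Suppose that (β) fails. Take $c$ and $U_k$ from Lemma 4, and then $E$, $K_0$ and $w_0$ from Lemma 3. By (9), $X$ is infinite-dimensional. We can therefore choose bounded linear maps $\iota\colon Y\to X$ and $\pi\colon X\to Y$ such that $\pi\iota$ is the identity and $\pi$ vanishes on $E$. For $\kappa>0$ and $z=(p,t,\zeta)$, set

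$$A=\kappa^{-1}\pi,\qquad jz=\kappa\,\iota t+\zeta,\qquad J_kz=U_kp+jz.$$

We claim that for fixed $\kappa$, uniformly for $z,z'$ in bounded sets,

$$\bigl(T(J_kz)+A\bigr)J_kz'\to-\langle p,p'\rangle c+t'+T(jz)\,jz'\quad\text{as }k\to\infty.\tag{10}$$

It suffices to check that the difference of the two sides tends to $0$ along bounded sequences $z_k,z'_k$. Passing to a subsequence, we may assume that $jz_k\to x$ and $jz'_k\to x'$ in norm. The vectors $U_kp_k$ and $U_kp'_k$ tend weakly to $0$, so $N(J_kz_k)\to N(x)$ in norm. Since $Y$ is finite-dimensional, the four terms

$$a(U_kp_k,x'),\quad a(x,U_kp'_k),\quad N(x)U_kp'_k,\quad AU_kp'_k$$

tend to $0$. Together with (9) and the identity $Ajz'=t'$, this proves (10).

As $\kappa\to0$, the right side of (10) tends to $\Omega(z,z')$ uniformly on bounded sets, because $T$ is continuous on the finite-dimensional space $E+\iota Y$. Fix $\kappa$ small and then $k$ large. By Lemma 3, for each $x\in J_kK_0$ there is $y\in J_kK_0$ with

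$$(T(x)+A)(y-x)\in-\tfrac12w_0-C.$$

Let $K$ be the norm closure of $J_kK_0$. It is convex and weakly compact. By continuity, for each $x\in K$ there is $y\in K$ with $(T(x)+A)(y-x)\in-\frac14w_0-C$. If $\varepsilon>0$ is so small that $\frac14w_0-\varepsilon e\in\operatorname{int}C$, then no $\varepsilon$-solution exists. Thus (α) fails. ∎

We now let the cone vary and allow $Y$ to be any Banach space. A constant operator is monotone, pseudomonotone and quasimonotone in the sense of [**5**] for every family of cones. So none of these properties can take the place of complete continuity in the next result.

**Theorem 2.** *Let $X,Y$ be Banach spaces and $A\in L(X,Y)$. For the constant operator $T(x)=A$, the following are equivalent:*

**(α)** *$A$ is completely continuous.*

**(β)** *The VVIP has a solution for every weakly compact convex $K$ and every admissible family of cones.*

**(γ)** *The VVIP is approximately solvable for every weakly compact convex $K$ and every admissible family of closed pointed cones that contain a common ball about $e$.*

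**Proof:** The implication (α) ⇒ (β) is the case of a constant single-valued operator in [**5**, Theorem 1]. The implication (β) ⇒ (γ) holds because every solution is an $\varepsilon$-solution.

To prove (γ) ⇒ (α), we first apply Lemma 3 to the scalar operator on $\mathbf R^2$ given by $(\zeta,\zeta')\mapsto\zeta_1\zeta'_2$. This operator is not a gradient. We take the cone $\mathbf R_+$ and $c=1$. After identifying $\ell_1\times\mathbf R\times\mathbf R^2$ with $\ell_1$, we have $\Omega(z,z')=\langle Sz,z'\rangle$, where

$$S(p,t,\zeta_1,\zeta_2)=(-p,1,0,\zeta_1).$$

Let $K'$ be the closure of $K_0$ in $\ell_2$. It is convex and weakly compact in $\ell_2$, and it is bounded in $\ell_1$. Hence it is weak\* compact in $\ell_1$. By continuity in $\ell_2$, there is $\varepsilon_0>0$ such that

$$\text{for each }z\in K'\text{ some }z'\in K'\text{ satisfies }\langle Sz,z'-z\rangle\leqslant-\varepsilon_0.\tag{11}$$

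Suppose that $A$ is not completely continuous, and choose a weakly null sequence $(x_n)_{n\geqslant0}$ with $\inf\|Ax_n\|>0$. A weakly null sequence bounded away from $0$ has a basic subsequence [**1**]. Using the Hahn–Banach theorem, we may thus assume that there is a bounded sequence $(f_n)_{n\geqslant0}$ in $Y^*$ biorthogonal to $(Ax_n)$. Put

$$e=Ax_0,\qquad Jz=\sum_{n\geqslant1}z_nx_n,\qquad K=JK'.$$

The map $J$ is weak\*-to-weak continuous, so $K$ is weakly compact and convex. If $x=Jz$, then $z_n=f_n(Ax)$. Hence $z$ is determined by $x$, and each coordinate of $Sz$ is a weakly continuous function of $x\in K$.

For $x=Jz\in K$, let

$$\Sigma(x)=\{f\in Y^*:\|f\|\leqslant R,\ f(e)=1,\ f(Ax_n)=(Sz)_n\text{ for all }n\geqslant1\}.$$

We choose $R$, independently of $x$, so large that $\Sigma(x)$ contains $f_0+\sum_{n\geqslant1}(Sz)_nf_n$. For $0<\eta<1/\|e\|$ and $v\in Y$, define

$$\sigma(x,v)=\max_{f\in\Sigma(x)}f(v)+\eta\|v\|,\qquad C(x)=\{v:\sigma(x,-v)\leqslant0\}.$$

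The functions $\sigma(x,\cdot)$ are sublinear and $(R+\eta)$-Lipschitz. They satisfy $\sigma(x,-e)=\eta\|e\|-1<0$ and $\sigma(x,v)+\sigma(x,-v)\geqslant2\eta\|v\|$. Therefore the cones $C(x)$ are closed and pointed, they contain a common ball about $e$, and $D(x)=\{v:\sigma(x,v)\geqslant0\}$.

To check admissibility, let $x^k\to x$ weakly in $K$ and $v^k\to v$ in norm, with $v^k\in D(x^k)$. Choose $f^k\in\Sigma(x^k)$ with $f^k(v^k)+\eta\|v^k\|\geqslant0$. Any weak\* cluster point $f$ of $(f^k)$ belongs to $\Sigma(x)$ and satisfies $f(v)+\eta\|v\|\geqslant0$. So $v\in D(x)$.

Finally, given $x=Jz\in K$, take $z'$ from (11) and put $y=Jz'$. Every $f\in\Sigma(x)$ satisfies $f(A(y-x))=\langle Sz,z'-z\rangle$. Consequently

$$\sigma\bigl(x,A(y-x)+\varepsilon e\bigr)\leqslant-\varepsilon_0+\varepsilon+\eta\bigl(\|A\|\operatorname{diam}K+\varepsilon\|e\|\bigr).$$

For small $\eta$ and $\varepsilon$ the right side is negative, so no $\varepsilon$-solution exists. ∎

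The equilibria of a bilinear game solve a variational inequality on a product set. The set constructed in Theorem 1 need not be a product, so a further argument is required. We give the function $g$ to one player and the function $h$ to the other.

**Theorem 3.** *Let $X,Z$ be Banach spaces and let $b_1,b_2$ be bounded bilinear forms on $X\times Z$. Every $(b_1,b_2)$-game has an $\varepsilon$-equilibrium for every $\varepsilon>0$ if and only if at least one of the following holds:*

**(α)** *$b_1=\lambda b_2$ for some $\lambda>0$.*

**(β)** *$\lambda_1b_1+\lambda_2b_2$ is weakly sequentially continuous for some $\lambda_1,\lambda_2\geqslant0$, not both zero.*

**Proof:** In case (α), the function $b_1+l_1+\lambda l_2$ is a bounded weighted potential in the sense of [**14**]. A point where it is close enough to its supremum on $K_1\times K_2$ is an $\varepsilon$-equilibrium.

Suppose that (β) holds with $\lambda_1,\lambda_2>0$. Then the form

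$$\bigl((x,z),(x',z')\bigr)\mapsto-\lambda_1b_1(x',z)-\lambda_2b_2(x,z')$$

is essentially monotone on $X\times Z$. By Theorem 1, its variational inequality on $K_1\times K_2$, with constant term $-(\lambda_1l_1,\lambda_2l_2)$, has a solution. This solution is an exact equilibrium.

In the remaining case of (β), we may assume by symmetry that $b_1$ is weakly sequentially continuous. If $x_n\to x$ weakly in $K_1$, then $b_1(x_n,\cdot)\to b_1(x,\cdot)$ uniformly on $K_2$, by the weak sequential compactness of $K_2$. Hence the functions $b_1(x,\cdot)+l_1(x)$, $x\in K_1$, form a compact set in the uniform norm on $K_2$. Choose finitely many points of $K_1$ that give an $\varepsilon$-net of this set, and restrict the first player to their convex hull. When $X$ is replaced by the span of these points, both forms become weakly sequentially continuous. So the restricted game has an equilibrium, and this is an $\varepsilon$-equilibrium of the original game.

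Conversely, suppose that (α) and (β) both fail. Consider the $\mathbf R^2$-valued form

$$a\bigl((x,z),(x',z')\bigr)=-\bigl(b_1(x,z'),b_2(x,z')\bigr)$$

and the cone $\mathbf R^2_+$. If a scalarisation of $a$ were essentially monotone, then testing it on $(x_n,z_n)$ and $(x_n,-z_n)$ would give (β). So Lemma 4 applies. Multiplying $b_1$ and $b_2$ by positive constants, we may assume that $c=(1,1)$. The components $U^1_k\colon\ell_1\to X$ and $U^2_k\colon\ell_1\to Z$ of $U_k$ then satisfy $b_i(U^1_kp,U^2_kp')\to\langle p,p'\rangle$ uniformly on bounded sets, for $i=1,2$. Since (α) fails, there are $u_1\in X$ and $u_2\in Z$ for which the numbers $r_i=b_i(u_1,u_2)$ are different. Put $G=g/(r_1-r_2)$ and $F=\varphi+r_1Gh$. Then

$$\nabla F-r_1h\nabla G-r_2G\nabla h=\theta.\tag{12}$$

We first study an auxiliary game. For $0<\delta\leqslant1$, its strategy sets in $\ell_1\times\mathbf R^2$ are

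$$M_1=\operatorname{conv}\{(p,\tfrac12\|p\|^2+\delta^2F(p),\delta G(p)):p\in M\},$$

$$M_2=\operatorname{conv}\{(p,\tfrac12\|p\|^2,\delta h(p)):p\in M\}.$$

When the players choose $(p_i,t_i,\zeta_i)\in M_i$, player $i$ receives

$$\langle p_1,p_2\rangle+r_i\zeta_1\zeta_2-t_i.\tag{13}$$

Fix two strategies and write them as convex combinations of the generating points. In the notation preceding Lemma 3, let $V_1,\overline F,\overline G$ belong to the first combination and $V_2,\overline h$ to the second. Put $\Delta=\|p_1-p_2\|$ and $v_i=q(p_1)-p_i$. For $0<\tau\leqslant1$, consider the unilateral deviation of player $i$ to the generating point with first coordinate $p_i+\tau v_i$. Since $v_2-v_1=p_1-p_2$, the two gains add up to

$$\tau\Delta^2+\tfrac12(V_1+V_2)-\tfrac12\tau^2(\|v_1\|^2+\|v_2\|^2)+\delta^2H,$$

where

$$H=\overline F-F(p_1+\tau v_1)+r_1\overline h\,\bigl(G(p_1+\tau v_1)-\overline G\bigr)+r_2\overline G\,\bigl(h(p_2+\tau v_2)-\overline h\bigr).$$

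We expand $H$ by (8). Replacing $p_2,v_2$ by $p_1,v_1$ in the first-order terms causes an error $O(\tau\Delta)$. So (12) gives

$$H=-\tau\langle\theta(p_1),v_1\rangle+O(\tau\Delta+V_1+V_2+\tau^2).$$

By (4), the sum of the gains is at least

$$\tau(\Delta^2-L\delta^2\Delta+\delta^2)+(\tfrac12-L\delta^2)(V_1+V_2)-L\tau^2,$$

where $L\geqslant1$ does not depend on $\delta$, $\tau$ or the strategies. Take $\delta=1/(2L)$ and $\tau=\delta^2/(4L)$. Since $\Delta^2-L\delta^2\Delta\geqslant-L^2\delta^4/4$, the sum is at least $\tau\delta^2/4$. Thus at every pair of strategies, some player can gain at least $\varepsilon_0=\tau\delta^2/8$.

We transfer this game to $X\times Z$. Both spaces are infinite-dimensional. Choose $w_1\in X$, $w_2\in Z$, $\pi_1\in X^*$ and $\pi_2\in Z^*$ with $\pi_i(w_i)=1$ and $\pi_i(u_i)=0$. Set

$$J^i_k(p,t,\zeta)=U^i_kp+\kappa tw_i+\zeta u_i,\qquad l_i=-\kappa^{-1}\pi_i.$$

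As $k\to\infty$, the payoff of player $i$ at the images of two strategies tends, by (9), to

$$\langle p_1,p_2\rangle+b_i(\kappa t_1w_1+\zeta_1u_1,\ \kappa t_2w_2+\zeta_2u_2)-t_i,$$

uniformly on $M_1\times M_2$. As $\kappa\to0$, this expression tends uniformly to (13). Fix $\kappa$, and then $k$, so that the total error is at most $\varepsilon_0/4$. Let $K_i$ be the norm closure of $J^i_kM_i$, which is weakly compact and convex. On a norm dense subset of $K_1\times K_2$, some player can gain at least $\varepsilon_0/2$. By continuity, this $(b_1,b_2)$-game has no $\varepsilon$-equilibrium for $\varepsilon<\varepsilon_0/2$. ∎

**Corollary 1.** *There exist $\varepsilon>0$ and bounded, separately continuous functions $P_1,P_2$ on $[0,1]^2$ such that the two-person game with these payoffs has no $\varepsilon$-equilibrium in Borel mixed strategies. Moreover, $P_2-P_1$ can be taken jointly continuous.*

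**Proof:** Take $X=Z=\ell_2$, $b_1(x,z)=\langle x,z\rangle$ and $b_2(x,z)=\langle x,z\rangle+x_1z_1$. Both conditions of Theorem 3 fail. Hence some $K_1,K_2,l_1,l_2$ give a game with no $\varepsilon$-equilibrium for some $\varepsilon>0$. In the weak topology, each $K_i$ is compact, metrisable, connected and locally connected. By the Hahn–Mazurkiewicz theorem, there are weakly continuous surjections $x\colon[0,1]\to K_1$ and $z\colon[0,1]\to K_2$. Put

$$P_i(s,t)=b_i(x(s),z(t))+l_1(x(s))+l_2(z(t)).$$

These functions are bounded, Borel and separately continuous, and $P_2-P_1=x_1(s)z_1(t)$. The expected payoffs of two mixed strategies equal the payoffs at their barycentres in $K_1$ and $K_2$. A term depending only on the opponent does not affect a player's gains. So a mixed $\varepsilon$-equilibrium would give an $\varepsilon$-equilibrium in $K_1\times K_2$, which is impossible. ∎

Recall that $X$ has the *Dunford–Pettis property* if $z_n(x_n)\to0$ whenever $(x_n)$ is weakly null in $X$ and $(z_n)$ is weakly null in $X^*$.

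**Corollary 2.** *A Banach space $X$ has the Dunford–Pettis property if and only if, for every Banach space $Z$ and all bounded bilinear forms $b_1,b_2$ on $X\times Z$, every $(b_1,b_2)$-game has an $\varepsilon$-equilibrium for every $\varepsilon>0$.*

**Proof:** The map $z\mapsto b_1(\cdot,z)$ takes weakly null sequences to weakly null sequences of $X^*$. So the Dunford–Pettis property implies condition (β) of Theorem 3. If the property fails, take $Z=X^*$, $b_1(x,z)=z(x)$ and $b_2(x,z)=z(x)+z_0(x)z(x_0)$, with nonzero $x_0\in X$ and $z_0\in X^*$. Then neither (α) nor (β) holds. ∎

**Remark 1.** Let $T$ be a bounded linear operator on a Hilbert space, and take $Y=\mathbf R$, $C=\mathbf R_+$. By the spectral theorem, the form $\langle Tx,y\rangle$ is essentially monotone exactly when the negative part of $T+T^*$ is compact. This happens exactly when $T$ is the sum of a monotone and a compact linear operator, which gives the Hilbert space statement in the introduction. The two alternatives behave very differently under perturbation. Essential monotonicity survives every compact perturbation. In contrast, in infinite dimensions $-I$ satisfies condition (α) of Theorem 1, while $-I+S$ does not for any nonzero skew-adjoint $S$, even one of rank two and arbitrarily small norm.

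**Remark 2.** Condition (α) of Theorem 1 concerns all sets $K$ and all translates $T+A$. A particular problem may of course be solvable for other reasons. For instance, the pseudomonotonicity and quasimonotonicity used in [**5**] are not preserved by translation, so the existence theorems proved there do not conflict with Theorem 1. The proof of necessity uses both the form (3) and the finite dimension of $Y$, and we make no claim without these two assumptions.
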